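\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\inte}{\operatorname{int}}

\title{Dynamic parametric maximum closure\\ on forests and networks of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parametric \emph{Maximum Closure Problem}, each vertex enters the optimal closure at a threshold value of the parameter. Dose, Furini and Locatelli compute all thresholds of a directed forest in $\OO(n\log n)$ time. We study the cost of maintaining them exactly while profits, weights and arcs change inside a fixed host graph, and we allow finite arc capacities. The cost is governed by one invariant. Let $\kappa(s)$ be the largest number of disjoint connected sets of at least $s$ vertices that are all adjacent to a further connected set, and let $h\le\sqrt n$ be the largest $s$ with $\kappa(s)\ge s$. For hosts of bounded treewidth and polynomially bounded integer data, a deterministic data structure ({\tt BaN}) has update time $s$ and query time $\kappa(s)$, or update time $h$ and polylogarithmic query time, up to polylogarithmic factors. Under the Online Matrix--Vector conjecture, these bounds cannot be improved polynomially on any efficiently constructible family of hosts, in the range $n^{\Omega(1)}\le s\le h$. In this sense a network of bounded treewidth is as hard to maintain as its hardest subtree, and no harder. We also obtain the corresponding trade-off for the optimal value function, and amortized time $\widetilde\OO(\sqrt n)$ for forests under arbitrary links and cuts. The results apply to least-squares isotonic regression and total variation denoising on the same graphs.
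\end{abstract}

\section{Introduction}
We begin by defining the problem. Let $G=(V,E)$ be an undirected graph on $n$ vertices, the \emph{host graph}. Each vertex $i$ has an integer profit $p_i$ and an integer weight $w_i>0$. Each edge $\{i,j\}$ gives two arcs $(i,j)$ and $(j,i)$, whose capacities $c_{ij},c_{ji}$ are nonnegative integers or $\infty$. All finite data have absolute value at most $U$, and $L:=\lceil\log_2(2nU)\rceil$. With the convention $\infty\cdot0=0$, let
\begin{equation}\label{eq:phi}
\varphi(\lambda):=\max_{x\in\{0,1\}^V}\Big\{\sum_{i\in V}(p_i-\lambda w_i)\,x_i-\sum_{(i,j)}c_{ij}\,x_i(1-x_j)\Big\}.
\end{equation}
When every capacity is $0$ or $\infty$, this is the parametric \emph{Maximum Closure Problem} (MCP), and the arcs of infinite capacity are the precedence constraints. In general it is a monotone parametric minimum cut problem.

The optimal solutions of \eqref{eq:phi} shrink as $\lambda$ grows. The \emph{threshold} $\theta_v$ is the largest $\lambda$ for which some optimal solution has $x_v=1$. Vertices with equal thresholds form a \emph{closure layer}, and the distinct thresholds are the breakpoints of $\varphi$. The vector $\theta$ is also the minimizer of
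\[
\tfrac12\sum_i w_i\,(\theta_i-p_i/w_i)^2+\sum_{(i,j)}c_{ij}\,(\theta_i-\theta_j)_+ ,
\]
so it solves isotonic regression and total variation denoising \cite{Hochbaum01,KPR16}.

We want to support three operations:
\begin{itemize}
\item an \emph{update} changes one profit, weight or capacity (so it can insert or delete a precedence arc along an edge of $G$);
\item a \emph{threshold query} returns $\theta_v$ for a given vertex $v$;
\item a \emph{value query} returns $\varphi(\lambda)$ for a given rational $\lambda$ with $\OO(L)$ bits.
\end{itemize}
All answers are exact, and time is measured on a RAM with words of $\Theta(L)$ bits. One update can change every threshold, already on a star, so the solution has to be kept implicitly. The cost of doing so depends on the following quantities. We call a vertex set connected if it is nonempty and induces a connected subgraph.

\begin{definition}\label{def:kappa}
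An \emph{$s$-star with $k$ rays} is a family of disjoint connected sets $R_0,R_1,\dots,R_k$ such that, for $i\geq1$, the set $R_i$ has at least $s$ vertices and is adjacent to $R_0$. We denote by
\begin{itemize}
\item $\kappa_G(s)$ the largest number of rays of an $s$-star in $G$;
\item $h(G)$ the largest $s\geq0$ such that $\kappa_G(s)\ge s$;
\item $\nu_G(s)$ the largest number of disjoint connected sets of at least $s$ vertices.
\end{itemize}
\end{definition}

Clearly $\kappa_G(s)\le\nu_G(s)\le n/s$ and $h(G)\le\sqrt n$. Moreover, $\kappa_G(s)$ is the maximum of $\kappa_T(s)$ over the subtrees $T$ of $G$. Table~\ref{tab:h} gives some examples.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
host graph & $h(G)$\\
\midrule
path, cycle, caterpillar, $K_{2,n-2}$ & at most $2$\\
spider with $k\geq3$ legs of length $\ell$ & $\min\{k,\ell\}$\\
complete binary tree, $2\times(n/2)$ grid & $\Theta(\sqrt n)$\\
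\bottomrule
\end{tabular}
\caption{The invariant $h$ on some hosts of treewidth at most two.}\label{tab:h}
\end{table}

\subsection{Related work}
Gallo, Grigoriadis and Tarjan \cite{GGT89} solve the static problem on general networks. Kolmogorov, Pock and Rol\'inek \cite{KPR16} give an $\OO(n\log n)$ algorithm for total variation on trees. Dose, Furini and Locatelli \cite{DFL26} obtain the same bound for the MCP on directed forests by rake-and-compress contraction, and they propose bounded treewidth and finite capacities as the next cases to study. Their algorithm attaches one piecewise linear function to each boundary state of a cluster, and we adopt this formalism. The clusters come from dynamic trees \cite{AHLT05}, which suggests the question studied here. The obstacle is that the function of a cluster can have as many breakpoints as the cluster has vertices.

Two special cases of the dynamic problem are known to be easy. For one fixed $\lambda$, top trees maintain the optimum on a forest in logarithmic time \cite{AHLT05}. On a directed path, the layers are the edges of a convex hull, which can be maintained by the method of Overmars and van Leeuwen \cite{OvL81}. Henzinger, Neumann, R\"acke and Schmid \cite{HNRS23} maintain approximate solutions of monotone dynamic programs on trees. We know of no earlier sublinear bound for exact thresholds on general trees.

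Our lower bounds rest on the \emph{Online Matrix--Vector} (OMv) conjecture \cite{HKNS15}. An algorithm is given a Boolean $N\times N$ matrix and then $N$ vectors, and must output each Boolean product before seeing the next vector. The conjecture states that for no $\varepsilon>0$ can this be done in total time $\OO(N^{3-\varepsilon})$ with error probability at most $1/3$.

We use several standard tools: simultaneous bisection on $\lambda$ \cite{Hochbaum01}, the clustering of a tree into small pieces \cite{Frederickson85}, the greedy packing of connected subgraphs in a tree decomposition \cite{RS86}, closure under lowest common ancestors \cite{FLMS12}, and the relation between vertex degrees and spanning trees with many leaves \cite{KW91}. Storing one bridge per node of a balanced tree, as in Section~\ref{sec:neck}, follows \cite{OvL81}. Switching matrix rows on and off is the usual form of an OMv reduction. The invariant $h$ is named after the degree-based $h$-index of Eppstein and Spiro \cite{ES12}.

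\subsection{Statement of contributions}
Our main result is a data structure, \emph{Bundle-and-Necklace} ({\tt BaN}), whose running time adapts to the host graph.

\begin{theorem}\label{thm:upper}
Fix $t$. For every host $G$ of treewidth at most $t$ and every integer $s\ge1$, there are deterministic data structures with polynomial preprocessing time and the following worst-case bounds:
\begin{enumerate}
\item[(a)] $\OO(sL^2+L^4)$ per update and $\OO((\kappa_G(s)+1)L^3)$ per threshold query;
\item[(b)] $\OO(h(G)L^3+L^4)$ per update and $\OO(L^2)$ per threshold query;
\item[(c)] $\OO(sL)$ per update and $\OO((\nu_G(s)+1)L)$ per value query.
\end{enumerate}
The hidden constants depend on $t$.
\end{theorem}

The matching lower bounds apply to each family of hosts separately, not only to a worst-case family.

\begin{theorem}\label{thm:lower}
Assume the OMv conjecture and let $\delta,\varepsilon>0$. For all large $n$, let $G_n$ be a graph on $n$ vertices, and let $s,k\ge n^\delta$ be integers depending on $n$. No data structure for the hosts $G_n$, with $U=n^{\OO(1)}$ and polynomial preprocessing time, has amortized update time $\OO(s^{1-\varepsilon})$ together with
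\begin{enumerate}
\item[(a)] amortized time $\OO(k^{1-\varepsilon})$ per threshold query, if $s\le k$ and $G_n$ can be constructed in polynomial time together with an $s$-star with $k$ rays;
\item[(b)] amortized time $\OO(k^{1-\varepsilon})$ per value query, if $G_n$ can be constructed in polynomial time together with $k$ disjoint connected sets of at least $s$ vertices.
\end{enumerate}
This holds even if the instance is an MCP on a directed forest and only profits are updated. If $G_n$ is a forest, (a) holds even if an orientation of all its edges is prescribed as part of the construction.
\end{theorem}

Under these hypotheses, and for bounded treewidth, the two theorems describe the whole trade-off. With update time about $s<h$, a threshold query costs about $\kappa_G(s)$. At update time $h$, the query time drops to polylogarithmic. For value queries the curve is $\nu_G(s)$. For instance, thresholds on a path can be maintained in polylogarithmic time, whereas $\varphi$ requires time $n^{1/2-o(1)}$ per operation. On the $2\times(n/2)$ grid, both require this much time.

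Two further results weaken the assumptions on the host.

\begin{theorem}\label{thm:linkcut}
Let $1\le s\le n$. A forest subject to updates and to arbitrary edge insertions and deletions that keep it a forest can be maintained in amortized time $\OO(sL)$ per change and time $\OO((n/s)L^2)$ per threshold or value query.
\end{theorem}

\begin{theorem}\label{thm:degree}
On hosts of bounded maximum degree and arbitrary treewidth, after polynomial preprocessing, updates take time $(h(G)+L)^{\OO(1)}$ and threshold queries take time $\OO(L^2)$.
\end{theorem}

Theorem~\ref{thm:linkcut} is conditionally optimal when $s$ and $n/s$ are at least $n^{\Omega(1)}$ (and $s\le\sqrt n$, for threshold queries), by Theorem~\ref{thm:lower} applied to spiders. Theorem~\ref{thm:degree} is tight only up to a polynomial.

Section~\ref{sec:clusters} develops the basic tools. Section~\ref{sec:decomp} contains the structural result behind Theorem~\ref{thm:upper}: a host of bounded treewidth consists of $\OO(\kappa_G(s)+1)$ units, each made of small pieces joined in parallel or in series. Section~\ref{sec:ban} shows how to maintain each unit, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

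\section{Clusters and their functions}\label{sec:clusters}

\subsection{Notation and definitions}
Every breakpoint of $\varphi$ is a fraction with numerator at most $\rho:=n^2U$ in absolute value and with denominator between $1$ and $nU$. Let $D$ be the power of two with $2(nU)^2<D\le4(nU)^2$. Let $\Lambda$ be the set of odd multiples of $1/D$ in $[-\rho-1,\rho+1]$, so that $\log|\Lambda|=\OO(L)$.

No point of $\Lambda$ is a breakpoint, and between consecutive points of $\Lambda$ there is at most one fraction with denominator at most $nU$. This has two consequences.
\begin{itemize}
\item The threshold $\theta_v$ is determined by the last point of $\Lambda$ at which $x_v=1$. It is recovered by continued fractions in time $\OO(L)$.
\item The value $\varphi(\lambda)$ is the larger of the values at $\lambda$ of the solutions that are optimal at the neighboring points of $\Lambda$. Outside the range of $\Lambda$ there is only one such point.
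\end{itemize}
It is therefore enough to work with $\lambda\in\Lambda$. We replace $\infty$ by $nU(\rho+2)+1$. A solution paying this amount has negative value on $\Lambda$, so the optimal solutions do not change.

We call the summands of \eqref{eq:phi} \emph{terms}.

\begin{definition}
A \emph{cluster} is a set $C$ of terms together with disjoint vertex sets $\inte(C)$ and $\partial C$. The terms in $C$ depend only on these vertices, and every term that depends on a vertex of $\inte(C)$ belongs to $C$. For a \emph{state} $\sigma\in\{0,1\}^{\partial C}$, we denote by $f_C^\sigma(\lambda)$ the maximum of the sum of the terms in $C$ when $x=\sigma$ on $\partial C$.
\end{definition}

\begin{lemma}\label{lem:mono}
For $\lambda\in\Lambda$, the maximizer defining $f_C^\sigma(\lambda)$ is unique. It is nondecreasing in $\sigma$ and nonincreasing in $\lambda$.
\end{lemma}
\begin{proof}
Let $F_\lambda$ be the sum of the terms in $C$. Let $x$ be a maximizer for $(\sigma,\lambda)$ and $x'$ a maximizer for $(\sigma',\lambda')$, where $\sigma\le\sigma'$ and $\lambda\ge\lambda'$. The arc terms are supermodular and the weights are positive, so
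\[
F_\lambda(x\wedge x')+F_{\lambda'}(x\vee x')\ \ge\ F_\lambda(x)+F_{\lambda'}(x').
\]
Hence $x\wedge x'$ is a maximizer for $(\sigma,\lambda)$, and $x\vee x'$ is one for $(\sigma',\lambda')$.

Suppose that $(\sigma,\lambda)=(\sigma',\lambda')$ and $x\ne x'$. The weights of $x\vee x'$ and $x\wedge x'$ differ by an integer $W$ with $1\le W\le nU$. Since their values are equal, $\lambda W$ is an integer. This forces $D$ to divide $W$, which is impossible. So maximizers are unique, and in the general case $x=x\wedge x'\le x'$.
\end{proof}

Thus each $v\in\inte(C)$ has a \emph{conditional threshold} $\tau_v^{C,\sigma}\in\Lambda\cup\{-\infty\}$ such that $x_v=[\lambda\le\tau_v^{C,\sigma}]$ in the maximizer. Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Uniqueness also shows that a maximizer of a cluster, or of \eqref{eq:phi}, restricts to the maximizer of any cluster inside it, for the state that it induces.

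\subsection{Computing all thresholds}
\begin{lemma}\label{lem:bisect}
Consider a sum of $q$ functions of $\lambda$ and of $\OO(q)$ binary variables. Suppose that:
\begin{itemize}
\item the variables of each function lie in one bag of a given tree decomposition of bounded width and size $\OO(q)$;
\item for $\lambda\in\Lambda$ the maximizer is unique and nonincreasing in $\lambda$;
\item for given $\lambda$, the table of values of one function can be computed in time $T\geq 1$, up to an additive constant.
\end{itemize}
Then the last point of $\Lambda$ at which each variable equals $1$ can be found in total time $\OO(qTL)$.
\end{lemma}
\begin{proof}
Fix a balanced hierarchy of intervals over $\Lambda\cup\{-\infty\}$. All variables descend it in $\OO(L)$ rounds, each variable keeping the interval that contains its answer.

In one round, consider the group of variables sharing an interval, and let $\lambda$ be the first point of its upper half. The optimal values at $\lambda$ of all other variables are known, because their intervals lie entirely above or below $\lambda$. Fix these values and maximize over the group by variable elimination. The elimination order inherited from the tree decomposition has bounded width. The result assigns each variable of the group to one half of the interval. Each function involves a bounded number of groups, so a round takes time $\OO(qT)$.
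\end{proof}

\subsection{Pieces and bundles}
A \emph{piece} is a vertex set $K$ with fewer than $2s$ vertices and a bounded number of neighbors. We view it as the cluster with interior $K$ consisting of all terms that depend on $K$. A \emph{bundle} is a cluster with a boundary of bounded size. It is the union of any number of disjoint, pairwise nonadjacent pieces whose neighbors lie in that boundary, and of some terms depending on the boundary only.

\begin{lemma}\label{lem:bundle}
On a host of bounded treewidth, the conditional thresholds of the pieces of a bundle $C$ can be maintained in time $\OO(sL)$ per update. Within the same bound, each $f_C^\sigma$ can be kept in a form that returns its value and slope at any $\lambda\in\Lambda$ in time $\OO(L)$.
\end{lemma}
\begin{proof}
A piece $K$ has $\OO(s)$ terms and a bounded number of states. By Lemma~\ref{lem:bisect}, its conditional thresholds $\tau_v$ for all states are computed in time $\OO(sL)$. Fix a state, and put $\tau_v=\pm\infty$ on the boundary according to that state. At the maximizer, the vertex terms and arc terms equal
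\[
[\lambda\le\tau_i]\,(p_i-\lambda w_i)\qquad\text{and}\qquad -c_{ij}\big([\lambda\le\tau_i]-[\lambda\le\min\{\tau_i,\tau_j\}]\big).
\]
So $f_K^\sigma$ is a sum of $\OO(s)$ \emph{steps}, that is, functions $[\lambda\le\tau](a-\lambda b)$. A term depending only on the boundary is a single step.

For each state of $C$, store all steps in a balanced search tree keyed by $\tau$, with subtree sums of $a$ and $b$. We call this a \emph{dictionary}. Insertion, deletion and evaluation take time $\OO(L)$. An update affects one piece or one boundary term, and therefore replaces $\OO(s)$ steps.
\end{proof}

\section{Decomposition of the host graph}\label{sec:decomp}
Throughout this section $s$ is fixed and $\kappa:=\kappa_G(s)$.

\subsection{Necklaces}
\begin{definition}
A \emph{necklace} consists of distinct vertices $v_0,\dots,v_r$, with $r\ge2$, called \emph{joints}, and of disjoint pieces containing no joint. Its \emph{ends} are $v_0$ and $v_r$, and its \emph{interior} is formed by the other joints and the pieces. We require that:
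\begin{itemize}
\item the neighbors of each piece lie in $\{v_{i-1},v_i\}$ for some $i$;
\item for $0<i<r$, each neighbor of $v_i$ is $v_{i-1}$, $v_{i+1}$ or a vertex of a piece;
\item some path through the interior joins $v_0$ to $v_r$.
\end{itemize}
\end{definition}

We will use the following elementary fact twice.

\begin{remark}\label{rem:cut}
Let $a,b$ be distinct vertices of a connected graph. The vertices separating $a$ from $b$ occur in the same order on all $a$--$b$ paths. List them as $u_1,\dots,u_{q-1}$, and put $u_0=a$, $u_q=b$. Only consecutive vertices of this list can be adjacent. Each component left after deleting $u_0,\dots,u_q$ has its neighbors in some pair $\{u_{i-1},u_i\}$. Otherwise one of the separating vertices could be bypassed.
\end{remark}

The next result needs no assumption on the treewidth.

\begin{proposition}\label{prop:neck}
Let $G$ be connected, and let $\mathcal Q$ be a partition of $V$ into connected parts of at least $s$ vertices. In polynomial time one can find $\OO(\kappa+1)$ vertex-disjoint necklaces whose interiors contain all but $\OO(\kappa+1)$ parts.
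\end{proposition}
\begin{proof}
Let $H$ be the simple graph obtained by contracting each part. If $H$ has at most two vertices there is nothing to prove. Otherwise let $\ell$ be the largest number of leaves of a spanning tree of $H$. The leaves are the rays of an $s$-star, so $\ell\le\kappa$.

\medskip\noindent\emph{Step 1: $H$ consists of few long paths.}
Take a spanning tree with $\ell$ leaves. It has fewer than $2\ell$ vertices of degree different from $2$, and at most $10\ell$ vertices are within tree distance $2$ of those. Let $u$ be any other vertex, and suppose that $uv$ is an edge of $H$ outside the tree. Let $u,u',u''$ be the first vertices of the tree path from $u$ to $v$. Add $uv$ and delete $u'u''$. If $u''=v$, this creates the leaf $u'$ and destroys none. If $u''\ne v$, it creates the leaves $u',u''$ and destroys at most one. Both cases contradict maximality. So at most $10\ell$ vertices of $H$ have degree different from $2$.

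Let $\mathcal S$ consist of these vertices and one arbitrary vertex of $H$. The components of $H-\mathcal S$ are paths, which we call \emph{threads}. At most $|\mathcal S|-1$ threads are needed to connect $\mathcal S$. Each remaining thread can be attached at one end only, and then contributes a leaf to a spanning tree. So there are at most $|\mathcal S|+\ell=\OO(\kappa+1)$ threads.

\medskip\noindent\emph{Step 2: few windows are bad.}
Consider a thread $Q_1,\dots,Q_m$. Call a vertex of $Q_2\cup\dots\cup Q_{m-1}$ a \emph{cut vertex} if it separates $Q_1$ from $Q_m$ in $G[Q_1\cup\dots\cup Q_m]$. For $2\le j\le m-3$, the set $W_j:=Q_j\cup Q_{j+1}\cup Q_{j+2}$ is a \emph{window}. It is \emph{bad} if it contains a connected set of $2s$ vertices with no cut vertex.

We claim that a bad window $W_j$ contains a connected set $R$ with $|R|\ge s$ such that $Q_{j-1}$ and $Q_{j+3}$ are joined by a path through $W_j\setminus R$. Contract $Q_{j-1}$ to $a$ and $Q_{j+3}$ to $b$, and apply Remark~\ref{rem:cut} to the graph on $W_j\cup\{a,b\}$. Its separating vertices are exactly the cut vertices in $W_j$. Some component $K$ therefore has at least $2s$ vertices, and its neighbors lie in a pair $\{u_{i-1},u_i\}$.

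If an $a$--$b$ path avoids $K$, take $R=K$. Otherwise $u_{i-1}$ and $u_i$ are not adjacent, and every path between them has its interior in $K$. No single vertex separates them, since it would lie in $K$ and separate $a$ from $b$. By Menger's theorem they are joined by two internally disjoint paths. Extend the two interiors to a partition of $K$ into two connected sets, and let $R$ be the larger set. The other path avoids $R$, which proves the claim.

Now choose at least a quarter of all bad windows, over all threads, with $j$ in one residue class modulo $4$. The chosen windows are disjoint and pairwise nonadjacent. Delete their sets $R$ from $G$. By the claim, all parts outside the chosen windows remain in one component $R_0$. Any other component lies inside one window and is adjacent only to the set $R$ of that window. Since $G$ is connected, each set $R$ is adjacent to $R_0$. These sets are the rays of an $s$-star, so there are at most $4\kappa$ bad windows.

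\medskip\noindent\emph{Step 3: the rest is covered by necklaces.}
Mark the parts in $\mathcal S$, the end parts of the threads, and the parts of bad windows. There are $\OO(\kappa+1)$ marked parts, and $\OO(\kappa+1)$ maximal runs of consecutive unmarked parts. Consider a run $Q_y,\dots,Q_z$ with at least six parts. Any three consecutive parts of it form a window that is not bad. Hence any two consecutive parts contain a cut vertex.

Apply Remark~\ref{rem:cut} to the thread with $Q_1$ and $Q_m$ contracted. The order of the cut vertices agrees with the order of their parts. Choose cut vertices $v_0\in Q_y\cup Q_{y+1}$ and $v_r\in Q_{z-1}\cup Q_z$, and let $v_1,\dots,v_{r-1}$ be the cut vertices between them. The union of $Q_{y+2},\dots,Q_{z-2}$ contains a cut vertex, so $r\geq2$. As pieces, take those components of the thread minus its cut vertices that are adjacent to one of $v_1,\dots,v_{r-1}$.

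A piece cannot meet a part before the part of $v_0$, since some $v_i$ with $i>0$ would then be reachable from $Q_1$ without $v_0$. Symmetrically, it cannot meet a part after that of $v_r$. So it lies in the run, and all its neighbors in $G$ lie in the thread. It cannot meet four consecutive parts, since it would bypass a cut vertex in the middle two. Hence it lies in a window of the run and has fewer than $2s$ vertices. The remaining conditions for a necklace follow from Remark~\ref{rem:cut}.

Finally, the set $Q_{y+2}\cup\dots\cup Q_{z-2}$ is connected, and its cut vertices are interior joints. Each of its other vertices is therefore connected to an interior joint by a path with no further cut vertex, and lies in a piece. Thus at most five parts of each run, whatever its length, are left uncovered.
\end{proof}

\subsection{The core}
The following two lemmas are standard \cite{RS86,FLMS12}; we include their short proofs. A tree decomposition of width $t$ can be found in linear time for fixed $t$ \cite{Bodlaender96}.

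\begin{lemma}\label{lem:pack}
In a graph of treewidth at most $t$ one can find, in polynomial time and for some $q$, a family of $q$ disjoint connected sets of at least $s$ vertices, and a set $X_0$ of at most $(t+1)q$ vertices meeting every connected set of $s$ vertices.
\end{lemma}
\begin{proof}
Root a tree decomposition. While possible, take a lowest node such that the undeleted vertices in the bags of its subtree contain a connected set of $s$ vertices. Record this set, add the bag of the node to $X_0$, and delete all vertices in the bags of the subtree.

Suppose that a connected set of $s$ vertices avoids $X_0$, and consider the first step that deletes one of its vertices. The set avoids the chosen bag, so it lies in the bags of the subtree of one child. This contradicts the choice of the node.
\end{proof}

\begin{lemma}\label{lem:lca}
Given a graph of treewidth at most $t$ and a vertex set $X_1$, one can find in polynomial time a set $X\supseteq X_1$ and a tree decomposition of the subgraph induced by $X$ with $\OO(|X_1|+1)$ bags of at most $2t+2$ vertices, such that every component outside $X$ has all its neighbors in one bag.
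\end{lemma}
\begin{proof}
In a rooted tree decomposition, mark the root and one node containing each vertex of $X_1$. Close the marked set under lowest common ancestors, which at most doubles it. Let $X$ be the union of the marked bags. Join each marked node to its nearest marked proper ancestor, and enlarge its bag by the bag of that ancestor.

Each component of unmarked nodes is adjacent to at most two marked nodes, and if there are two, one is the nearest marked ancestor of the other. So all vertices of $X$ occurring in its bags lie in a single enlarged bag. This accounts both for the edges inside $X$ and for the neighborhoods of the components outside $X$.
\end{proof}

\begin{proposition}\label{prop:core}
Let $G$ be connected and of bounded treewidth. In polynomial time the terms of \eqref{eq:phi} can be partitioned into $\OO(\kappa+1)$ bundles and necklaces with disjoint interiors. The vertices in no interior form a set $X$, the \emph{core}. The boundary of each bundle, and the two ends of each necklace, lie in one bag of a tree decomposition of $X$ of bounded width and size $\OO(\kappa+1)$.
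\end{proposition}
\begin{proof}
If $n<s$, the whole graph is one piece. Otherwise start with $\mathcal Q=\{V\}$ and apply Proposition~\ref{prop:neck}. Let $Z$ be the union of the $j=\OO(\kappa+1)$ uncovered parts, and apply Lemma~\ref{lem:pack} to $G[Z]$.

If $q>j$, the $q$ sets and the covered parts form more than $|\mathcal Q|$ disjoint connected sets of at least $s$ vertices. Extend them to a partition into connected parts and start again. This can happen at most $n$ times. So eventually $q\le j$, and $|X_0|=\OO(\kappa+1)$.

Replace the interior of each necklace by an edge between its ends. The resulting graph $G_1$ is a minor of $G$, so it has bounded treewidth, and its vertices lie in $Z$. Apply Lemma~\ref{lem:lca} to $G_1$, with $X_1$ formed by the necklace ends and the vertices of $X_0$ in $G_1$. The components of $G_1-X$ are connected subsets of $Z\setminus X_0$, so they have fewer than $s$ vertices. They have the same neighbors in $G$ as in $G_1$.

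Form one bundle per bag. Assign each component, and each term depending only on $X$, to a suitable bag. Each necklace receives the terms that depend on its interior. Its ends are adjacent in $G_1$, so they share a bag.
\end{proof}

\section{The Bundle-and-Necklace ({\tt BaN}) data structure}\label{sec:ban}

\subsection{Maintaining a necklace}\label{sec:neck}
A necklace can have $\Theta(n)$ joints, so we cannot afford to traverse it. We will not compute its functions either, but only their differences. Changing the state of one end changes an initial run of joints from $0$ to $1$ and leaves all other joints fixed. We can locate the end of this run quickly, and add up its contribution quickly.

\begin{proposition}\label{prop:necklace}
On a host of bounded treewidth, a necklace can be maintained in time $\OO(sL^2+L^4)$ per update so that, for $\lambda\in\Lambda$:
\begin{enumerate}
\item[(i)] its four values $f^{ab}(\lambda)$, for $a,b\in\{0,1\}$, can be computed up to a common additive constant in time $\OO(L^2)$;
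\item[(ii)] given the state of the ends, the optimal value of any interior variable can be computed in time $\OO(L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Divide the terms into $r$ bundles, called \emph{segments}. Segment $i$ has boundary $\{v_{i-1},v_i\}$. It contains the pieces assigned to this pair, the arc terms between the two joints and, if $i<r$, the vertex term of $v_i$. Let $\psi_i^{ab}$ be its functions, maintained by Lemma~\ref{lem:bundle}.

Build a balanced binary tree over the segments. The node $[l,u]$ is the cluster formed by segments $l+1,\dots,u$, with boundary $\{v_l,v_u\}$ and functions $f^{ab}_{[l,u]}$. Every node stores a dictionary for
\[
\Gamma_{[l,u]}:=\sum_{l<i\le u}\big(\psi_i^{11}-\psi_i^{00}\big).
\]
An internal node, with children $[l,m]$ and $[m,u]$, also stores the four conditional thresholds of $v_m$. Claim (ii) follows by descending the tree, and then using the conditional thresholds of a piece if necessary.

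For (i), let $\Delta^b_{[l,u]}:=f^{1b}_{[l,u]}-f^{0b}_{[l,u]}$. At a leaf this is read from the segment. At an internal node, let $x$ and $x'$ be the maximizers at $\lambda$ for the states $(0,b)$ and $(1,b)$. Their values $y$ and $y'$ at $v_m$ are given by the stored thresholds. We claim that
\begin{equation}\label{eq:rec}
\Delta^b_{[l,u]}(\lambda)=
\begin{cases}
\Delta^{y}_{[l,m]}(\lambda)&\text{if } y=y',\\[2pt]
\Gamma_{[l,m]}(\lambda)+\Delta^b_{[m,u]}(\lambda)&\text{if } y\ne y'.
\end{cases}
\end{equation}
If $y=y'$, the contributions of $[m,u]$ cancel, which gives the first case. Suppose that $y\ne y'$. If $x$ and $x'$ agreed at a joint $v_i$ with $l<i<m$, both would restrict to the unique maximizer of segments $i+1,\dots,u$ for the same state. They would then agree at $v_m$, which is false. So they disagree at all of $v_l,\dots,v_m$. By Lemma~\ref{lem:mono} we have $x\le x'$, so these joints are all $0$ in $x$ and all $1$ in $x'$. This gives the second case.

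Recurrence \eqref{eq:rec} follows one path of the tree and evaluates at most one dictionary per level. It takes time $\OO(L^2)$. The differences $f^{a1}_{[l,u]}-f^{a0}_{[l,u]}$ are computed symmetrically. This proves (i) for every node.

An update changes $\OO(s)$ steps of one segment. These are replaced in the $\OO(L)$ dictionaries above it in time $\OO(sL^2)$. We then recompute the thresholds of its ancestors from the bottom up. For the state $(a,b)$, the joint $v_m$ has value $1$ exactly when
\[
\big(f^{a1}_{[l,m]}-f^{a0}_{[l,m]}\big)(\lambda)+\big(f^{1b}_{[m,u]}-f^{0b}_{[m,u]}\big)(\lambda)>0 .
\]
Both children are already up to date, so this test costs $\OO(L^2)$. By Lemma~\ref{lem:mono}, bisection over $\Lambda$ finds the threshold in time $\OO(L^3)$. The total over all ancestors is $\OO(L^4)$.
\end{proof}

\subsection{Updates and queries}
We treat each component of $G$ separately and decompose it by Proposition~\ref{prop:core}. The operations are given in Algorithm~\ref{alg:ban}.

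\begin{algorithm}[ht]
\caption{The operations of {\tt BaN} on one component}\label{alg:ban}
\small
\begin{algorithmic}[1]
\Procedure{Update}{term}
\State Update the bundle or necklace containing the term (Lemma~\ref{lem:bundle}, Proposition~\ref{prop:necklace})
\State Mark the core as outdated
\EndProcedure
\Procedure{Refresh}{}
\State Apply Lemma~\ref{lem:bisect} to the core variables, with one function per bundle and per necklace
\State Store the resulting thresholds and mark the core as current
\EndProcedure
\Procedure{Threshold}{$v$}
\If{the core is outdated} \Call{Refresh}{} \EndIf
\State Find by bisection the last $\lambda\in\Lambda$ at which $x_v=1$
\State \Return the fraction in $(\lambda,\lambda+2/D)$ with denominator at most $nU$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An update takes time $\OO(sL^2+L^4)$. Maximizing the objective of \eqref{eq:phi} over all interiors leaves the sum of the bundle and necklace functions. The unique maximizer of this sum is the restriction of the optimal solution to $X$, and it is nonincreasing in $\lambda$. So Lemma~\ref{lem:bisect} applies with $q=\OO(\kappa_G(s)+1)$ and $T=\OO(L^2)$, and \textsc{Refresh} takes time $\OO((\kappa_G(s)+1)L^3)$.

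Once the core is current, the state of any bundle or necklace at $\lambda$ is read in constant time. The value of $x_v$ then follows in time $\OO(L)$, from the thresholds of its piece or from Proposition~\ref{prop:necklace}(ii). The rest of the query thus takes time $\OO(L^2)$. This proves (a).

For (b), take $s=h(G)+1$, so that $\kappa_G(s)\le h(G)$, and call \textsc{Refresh} after every update.

For (c), apply Lemma~\ref{lem:pack} to all of $G$, which gives $q\le\nu_G(s)$, and then Lemma~\ref{lem:lca} with $X_1=X_0$. The terms are partitioned into $\OO(\nu_G(s)+1)$ bundles, one per bag, and an update takes time $\OO(sL)$. For $\lambda\in\Lambda$, evaluate all bundles and maximize over the core by variable elimination, keeping track of the slope. This takes time $\OO((\nu_G(s)+1)L)$, and two such evaluations answer a value query.
\end{proof}

\begin{remark}
For the MCP, the largest threshold is the maximum profit-to-weight ratio of a nonempty closure. It can be maintained within the update bound of Theorem~\ref{thm:upper}(b). Indeed, by induction from the core downwards, the optimal solution at $\lambda\in\Lambda$ is empty exactly when $\lambda$ exceeds all core thresholds and all stored conditional thresholds for all-zero states. It suffices to keep these numbers in a heap.
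\end{remark}

\subsection{Variants for changing forests and for bounded degree}
\begin{proof}[Proof of Theorem~\ref{thm:linkcut}]
We maintain a set $X$ of $\OO(n/s)$ vertices such that every component outside $X$ is a piece with fewer than $s$ vertices and at most two neighbors. To build it, root each tree and proceed upwards, putting a vertex into $X$ as soon as it has $s$ descendants, itself included, that have not been cut off. Then close $X$ under lowest common ancestors.

Use one bundle for each vertex of $X$, holding its vertex term and the pieces adjacent only to it. Use one more for each piece with two neighbors, one for each edge inside $X$, and one for all pieces with no neighbor. The bundles with two boundary vertices form a forest on $X$, so there are $\OO(n/s)$ bundles. Queries are answered as in the proof of Theorem~\ref{thm:upper}, now with $T=\OO(L)$.

Before inserting or deleting an edge, we move both its ends into $X$. To move a vertex $u$ out of a piece, add $u$ to $X$. If the piece has two neighbors, also add the vertex closest to $u$ on the path between them. The piece splits into smaller pieces with at most two neighbors each, which are processed in total time $\OO(sL)$. The edge operation then creates or removes one bundle. Each such operation adds at most four vertices to $X$. Rebuilding everything in time $\OO(nL)$ after every $\lceil n/s\rceil$ of them gives the amortized bound.
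\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $s=h(G)+1$, and consider a component with at least $s$ vertices; a smaller one is simply solved again after each update. Since degrees are bounded, a spanning tree can be cut into connected parts with at least $s$ and at most $\OO(s)$ vertices. Apply Proposition~\ref{prop:neck}, and let the core consist of all $\OO(s^2)$ vertices outside the necklace interiors.

Bounded treewidth was used in Lemmas~\ref{lem:bisect} and~\ref{lem:bundle} and in Proposition~\ref{prop:necklace} only to count the terms of a piece and to perform variable elimination. A piece still has $\OO(s)$ terms. All functions in a piece or in the core now have at most two variables. They are supermodular, because partial maximization preserves supermodularity. So each elimination can be replaced by a minimum cut computation of size $s^{\OO(1)}$. Calling \textsc{Refresh} after each update gives the result.
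\end{proof}

\section{Lower bounds}\label{sec:lower}
We encode a matrix with one row per ray. The main point is that this can be done whatever the shapes and orientations of the rays are.

\begin{proposition}\label{prop:red}
Let $T$ be a directed tree on at most $n$ vertices, partitioned into a $2d$-star $R_0,R_1,\dots,R_k$, and let $M\in\{0,1\}^{k\times d}$. One can choose polynomially bounded profits and weights for the MCP on $T$ with the following property. For each $u\in\{0,1\}^k$ presented online, the product $u^{\top}M$ can be computed with $\OO(k+d\log n)$ profit updates and $\OO(d\log n)$ threshold queries.
\end{proposition}
\begin{proof}
Let $\beta:=10n^3$. To \emph{lock} an arc $(i,j)$, add $\beta$ to $p_i$ and subtract $\beta$ from $p_j$. This penalizes by $\beta$ exactly those closures with $x_i\ne x_j$. To \emph{pin} a vertex to $1$ or to $0$, add $\beta$ to its profit or subtract $\beta$ from it. We will only compare thresholds with integers $\lambda\in[0,d+1]$. For such $\lambda$, the objective defined below has absolute value at most $4n^3+1$ apart from locks and pins, and some closure respects all of these. Hence every optimal closure respects them.

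\medskip\noindent\emph{The rows.}
Exactly one arc joins $R_i$ to $R_0$. Root $R_i$ at the end $r_i$ of this arc. Among the at least $2d-1$ arcs inside $R_i$, there are $d$ that all point towards the root (type \emph{in}) or all point away from it (type \emph{out}). Lock all other arcs inside $R_i$, and all arcs inside $R_0$.

The locked arcs divide $R_i$ into a root group and $d$ other groups. Number the latter $1,\dots,d$ so that arcs between them go from smaller to larger numbers. Give group $j$ positive integer weights with total
\[
\omega_{ij}:=\begin{cases}n(1+M_{ij})&\text{for type in},\\ n(2-M_{ij})&\text{for type out},\end{cases}
\]
and give each of its vertices profit $j$ times its weight. The vertices of $R_0$ and of the root groups get weight $1$ and profit $0$. One vertex $z\in R_0$ gets an additional integer profit $\pi$, with $|\pi|\le2n^3+1$.

Selecting group $j$ is worth $\omega_{ij}(j-\lambda)$, and selecting exactly the groups with $j>\lambda$ respects all arcs between numbered groups. For type in, $x_{r_i}=0$ excludes every group, while $x_{r_i}=1$ imposes nothing. For type out, $x_{r_i}=1$ forces every group, while $x_{r_i}=0$ imposes nothing. Let $n_i$ be the size of the root group. The gain in $R_i$ from changing $x_{r_i}$ from $0$ to $1$ is therefore
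\[
m_i(\lambda)=-\lambda n_i+\begin{cases}\phantom{-}\sum_j\omega_{ij}(j-\lambda)_+&\text{for type in},\\[2pt]-\sum_j\omega_{ij}(\lambda-j)_+&\text{for type out}.\end{cases}
\]
For $j=1,\dots,d$ it follows that
\begin{equation}\label{eq:second}
m_i(j-1)-2m_i(j)+m_i(j+1)=n(M_{ij}+e_i),
\end{equation}
where $e_i=1$ for type in and $e_i=-2$ for type out.

\medskip\noindent\emph{Processing a vector.}
If $u_i=1$, lock the arc between $R_i$ and $R_0$. If $u_i=0$, leave it unlocked and pin $r_i$ so that the arc constrains nothing: to $0$ if the arc leaves $r_i$, and to $1$ if it enters $r_i$. Passing from one vector to the next takes $\OO(k)$ profit updates. The gain from selecting $R_0$ is now $\pi+g(\lambda)$, where
\[
g(\lambda):=-\lambda|R_0|+\sum_{i:\,u_i=1}m_i(\lambda).
\]
Thus $\theta_z\ge\lambda$ if and only if $\pi+g(\lambda)\ge0$.

The total weight is at most $2nkd+n\le2n^2$, so $g(\lambda)$ is an integer of absolute value at most $2n^3$. Bisection on $\pi$ finds it with $\OO(\log n)$ updates and queries. Do this for $\lambda=0,\dots,d+1$. By \eqref{eq:second}, the second differences of $g$ are $n\big((u^\top M)_j+\sum_iu_ie_i\big)$, and these determine $u^\top M$.
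\end{proof}

\begin{proposition}\label{prop:redvalue}
Suppose that a host on $n$ vertices contains $k$ disjoint connected sets of at least $d+1$ vertices, and let $M\in\{0,1\}^{k\times d}$. There is an MCP on a directed forest in this host, with polynomially bounded data, in which each product $u^\top M$ can be computed with $k$ profit updates and $d+2$ value queries.
\end{proposition}
\begin{proof}
In the $i$th set take a tree with $d+1$ vertices, and direct its arcs towards a root. All other capacities are $0$. Number the other $d$ vertices of the tree increasingly along the arcs. Give vertex $j$ weight $1+M_{ij}$ and profit $j(1+M_{ij})$. The root has weight $1$, and profit $\beta=10n^3$ if $u_i=1$ and $-\beta$ otherwise. Unused vertices have weight $1$ and profit $-1$. For $0\le\lambda\le d+1$,
\[
\varphi(\lambda)=\sum_{i:\,u_i=1}\Big(\beta-\lambda+\sum_j(1+M_{ij})(j-\lambda)_+\Big).
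\]
Its second difference at $j$ is $(u^\top M)_j+\sum_iu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d=\lfloor s/2\rfloor$. In case (a), take a spanning tree of each set of the star and one edge from each ray to $R_0$. Orient these edges arbitrarily as precedence arcs, and set all other capacities to $0$. If a directed forest is prescribed, extend instead the sets of the star to a partition of its component. In both situations Proposition~\ref{prop:red} applies. In case (b), Proposition~\ref{prop:redvalue} applies.

Suppose that a data structure has amortized update time $t_u=\OO(s^{1-\varepsilon})$ and amortized query time $t_q=\OO(k^{1-\varepsilon})$. One product with a $k\times d$ matrix then costs $\OO((kt_u+dt_q)\log n)$, where in case (a) we use $d\le k$. Let $\OO(n^c)$, with $c\geq1$, bound the time to construct and preprocess an instance.

Given an OMv instance of dimension $N$, take $n=\lceil N^{1/(2c)}\rceil$. Cut the matrix into $\OO(N^2/(kd))$ blocks of size $k\times d$, padding with zeros, and build one data structure per block. This takes time $\OO(N^{2.5})$. All $N$ products are then computed online in time
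\[
\OO\!\left(N^3\log N\Big(\frac{t_u}{d}+\frac{t_q}{k}\Big)\right)=\OO\big(N^{3-\delta\varepsilon/(2c)}\log N\big),
\]
which contradicts the conjecture. For a randomized data structure with bounded error per answer, use the majority answer of $\OO(\log N)$ independent copies.
\end{proof}

\section{Conclusion}
We have shown that, on hosts of bounded treewidth, the cost of maintaining a parametric closure is described by two packing numbers: $\kappa_G(s)$ for the thresholds and $\nu_G(s)$ for the value function. The upper bounds are deterministic and exact. The lower bounds are conditional on the OMv conjecture, concern polynomial time scales, and already hold for directed forests with profit updates only.

Several questions remain. Our running times depend on $\log U$, and their constants grow exponentially with the treewidth; a strongly polynomial version would be of interest. The data structure has not been implemented. Finally, for hosts of large treewidth our bounds do not meet. On the $\sqrt n\times\sqrt n$ grid, Theorem~\ref{thm:lower} gives $n^{1/2-o(1)}$, and we do not know whether any sublinear update time is possible.

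\end{document}
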